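# The Effective Sample Size of High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many direct observations of a sparse coefficient vector can be produced from a regression sample. The design is standard Gaussian, at most $K$ of the $p$ coefficients are nonzero, and the sample size $n$ is of order $K\log(p/K)$. The answer is governed by
$$n^*=n\,(K/p)^{2K/n}.$$
The Le Cam deficiency of the regression model with respect to the Gaussian sequence model with $m$ observations tends to zero if $\lim m/n^*\le 1/2$. It stays below $1/6$ if $\lim m/n^*<1$, and it tends to one if $\lim m/n^*>1$. When $\log K=o(\log p)$, we also find its exact limit between the two thresholds, and this limit is positive. The reduction replaces blocks of the sample, one at a time, by the sum of an $\ell_0$-penalized estimate and its dual variable. As a consequence, the efficiency bound for a single coefficient is $\sigma^2/n^*$ instead of $\sigma^2/n$.

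## 1. Introduction

Let the data $(X,y)$ follow the linear model
$$y=X\beta^*+\eta, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries, $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\sigma$ is known. The vector $\beta^*$ belongs to $\Theta=\{\beta\in\mathbb R^p:\|\beta\|_0\le K\}$. Its nonzero entries may be arbitrarily large or small.

Much of our intuition about (1.1) comes from the sequence model
$$Z\sim\mathcal N(\beta^*,\sigma^2I/m),\qquad\beta^*\in\Theta, \tag{1.2}$$
which amounts to observing every coefficient directly $m$ times. The SDAR algorithm of Huang, Jiao, Liu and Lu (2017) is an example. It thresholds the sum of a primal iterate $\beta$ and its dual variable $d=X'(y-X\beta)/n$. Its authors explain this choice by noting that $\beta+d\approx\beta^*+X'\eta/n$ when the design is nearly orthogonal. In other words, $\beta+d$ resembles an observation from (1.2).

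We ask for which $m$ this resemblance can be made exact, jointly in all $p$ coordinates. The relevant quantity is the deficiency [Le Cam (1964)]
$$\delta(n,m)=\inf_{\hat Z}\ \sup_{\beta^*\in\Theta}\ \mathrm{TV}\big(\text{law of }\hat Z,\ \mathcal N(\beta^*,\sigma^2I/m)\big), \tag{1.3}$$
where $\hat Z$ ranges over all randomized functions of $(X,y)$. For every loss with values in $[0,1]$, a procedure for (1.2) has a counterpart for (1.1) whose risk is larger by at most $\delta(n,m)$.

We study (1.3) when $n$ is of order $K\log(p/K)$. In this regime no estimator of $\beta^*$ is uniformly consistent, and the design is far from orthogonal even on sparse vectors.

### 1.1 Literature review

When $K\log(p/K)=o(n)$, the two models have been compared one problem at a time. Examples are detection [Ingster, Tsybakov and Verzelen (2010)] and the sharp minimax risk [Guo, Ghosh, Weng and Maleki (2024)]. The sum $\beta+d$ is also the debiased estimator for identity covariance [Zhang and Zhang (2014), Javanmard and Montanari (2014)]. Bellec and Zhang (2022) showed that an adjusted version attains the variance $\sigma^2/n$ throughout this range.

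The reduction closest to ours is due to Ndaoud and Tsybakov (2020). They compute a pilot estimate on a subsample whose size is a large multiple of $K\log(p/K)$. From the other observations they obtain one conditionally normal statistic for each coefficient.

For smaller samples, Verzelen (2012) showed that minimax risks grow exponentially in $K\log(p/K)/n$, with unspecified constants. Reeves, Xu and Zadik (2019) proved an all-or-nothing transition at $n=2K\log(p/K)/\log(1+K/\sigma^2)$ for sufficiently sparse binary vectors at high signal-to-noise ratio. Our lower bounds build on their observation that a signal below this threshold looks like noise. Scalar Gaussian channels with an effective noise level also appear in the decoupling principle [Guo and Verdú (2005)] and in state evolution for sublinear sparsity [Takeuchi (2024)]. Those two descriptions concern a given prior and do not give the joint law of all coordinates.

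Comparisons of entire experiments are well developed in nonparametric statistics [Brown and Low (1996), Nussbaum (1996), Ray and Schmidt-Hieber (2018)]. Axelrod et al. (2022) compared different sample sizes within one model, including the sparse sequence model. We know of no earlier evaluation of (1.3) when $n\asymp K\log(p/K)$.

### 1.2 Contributions

Suppose that $K\to\infty$, $p/K\to\infty$, $2K\log(p/K)/n\to\alpha>0$ and $m/n\to\tau>0$. Our main result is
$$
\delta(n,m)\to
\begin{cases}
0, & \tau\le e^{-\alpha}/2,\\[2pt]
\mathrm{TV}\big(\mathcal N(0,1),\ \mathcal N(0,\ e^{-\alpha}+2\tau(e^\alpha-1))\big), & e^{-\alpha}/2<\tau<e^{-\alpha},\\[2pt]
1, & \tau>e^{-\alpha}.
\end{cases}
\tag{1.4}
$$
The lower bound in the middle line is proved under the additional condition $\log K=o(\log p)$. The rest of (1.4) needs no further condition. The result and its proof have three consequences.

- The sample is worth $n^*=n(K/p)^{2K/n}$ direct observations. Below $n^*$, every guarantee that holds with probability tending to one in (1.2) carries over to (1.1). Above $n^*$, there are problems that (1.2) solves with probability near one and (1.1) solves only with probability near zero.
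- Exact simulation costs a further factor of two. Between $n^*/2$ and $n^*$, an optimal simulation has excess variance in a single unknown direction.
- The efficiency bound for one coefficient is $\sigma^2/n^*$, and it is attained for every $\alpha$.

### 1.3 Notation

By rescaling we take $\sigma=1$. We write $L=\log(p/K)$ and $A^*=\mathrm{supp}(\beta^*)$. The vector $\beta|_A$ agrees with $\beta$ on $A$ and vanishes elsewhere. The $j$th column of $X$ is $X_j$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a signed measure, $\|\cdot\|_1$ is its total variation norm, and $\mathrm{TV}(P,P')=\|P-P'\|_1/2$. The density of $\mathcal N(0,vI_n)$ is $\phi_v$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ do not depend on $n$ or $\beta^*$ and may change from line to line.

### 1.4 Organization

Section 2 constructs the reduction. Section 3 states the upper and lower bounds. Section 4 discusses computation, and Section 5 lists what remains open. Section 6 contains all proofs.

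## 2. Derivation of the reduction

We begin with the law of the primal-dual sum on one block. Let $(X,y)$ consist of $n_0$ observations. For $\beta\in\mathbb R^p$ and $v>0$, put $r=y-X\beta$, $d=X'r/n_0$ and $\hat v=\|r\|^2/n_0$. Define
$$Z=\beta+d+\sqrt{(v-\hat v)_+/n_0}\ \xi,\qquad W=X'w. \tag{2.1}$$
Here $\xi\sim\mathcal N(0,I_p)$ is fresh noise, and $w$ is a unit vector orthogonal to $r$ that depends only on $r$.

**Lemma 2.1.** *Let $\beta$ be nonrandom, $h=\beta^*-\beta$ and $Q=1+\|h\|^2$. As $n_0\to\infty$, the total variation distance between the law of $(Z,W)$ and*
$$\mathcal G_{v,h}=\mathcal N\big(\beta^*,(vI+hh')/n_0\big)\otimes\mathcal N\big(0,I-hh'/Q\big)$$
*tends to zero, uniformly in $p$ and over $Q+c\le v\le C$.*

**Remark 2.1.** The error $h$ raises the noise level from $1$ to $Q$, and it adds the term $hh'$ to the covariance. Adding $\sqrt{Q/n_0}\,W$ to $Z$ cancels this term without knowledge of the direction of $h$. When $v\approx Q$, doing so doubles the noise level. This is the source of the factor two in (1.4).

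We next need good pilots $\beta$. Holding out a pilot sample would lose a fixed fraction of the data. We therefore use a device of Nussbaum (1996): each block is converted with a pilot computed from all the other blocks, whether or not they have already been converted.

Split the sample into $B$ blocks $(X^k,y^k)$ of size $n_0=n/B$, after discarding fewer than $B$ observations if necessary. Suppose that the first $k-1$ blocks have been replaced by pairs $(Z^i,W^i)$. The next pilot minimizes
$$C_k(\beta;\omega)=(B-k)n_0\log\sum_{i>k}\|y^i-X^i\beta\|^2+\frac{n_0}{v}\sum_{i<k}\|Z^i-\beta\|^2+\frac{\omega(n-n_0)}{K}\|\beta\|_0, \tag{2.2}$$
where a term with an empty sum is omitted. For $k=1$ this is a criterion of extended BIC type [Chen and Chen (2008)]. Up to scaling and a constant, its population version is
$$\psi_\omega(\beta)=\log(1+\|\beta-\beta^*\|^2)+\omega\|\beta\|_0/K. \tag{2.3}$$

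Let $\beta^\circ$ minimize $\psi_\omega$ over $\Theta$, and put $h^\circ=\beta^*-\beta^\circ$ and $Q^\circ=1+\|h^\circ\|^2$. Since $\psi_\omega(\beta^*)\le\omega$,
$$Q^\circ\le e^{\omega}. \tag{2.4}$$
For large $B$, any $\omega>\alpha$ suffices to keep out almost all false variables. This explains the factor $e^{-\alpha}$ in (1.4).

Converting a block loses information, so the pilots might be expected to deteriorate. They do not, for the following reason. When $v=Q^\circ$, conversion replaces a share of the logarithm in (2.3), viewed as a function of $\|\beta-\beta^*\|^2$, by its tangent line at $\|h^\circ\|^2$. The tangent lies above the logarithm, so $\beta^\circ$ remains a minimizer.

Finally, a random $\omega$ prevents near ties in (2.3). Rounding to a randomly shifted grid makes the estimate of $Q^\circ$ equal, with high probability, to a number that does not depend on the data. This use of rounding is borrowed from replicable algorithms [Impagliazzo et al. (2022)]. We call the resulting procedure primal-dual substitution (PDS).

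**Algorithm 1 (PDS).** *Input:* the data, $m$, $B$, an interval $[\omega_1,\omega_2]$ and $\gamma\in(0,1/6)$.

1. Draw $\omega$ uniformly from $[\omega_1,\omega_2]$ and $U$ uniformly from $[0,\gamma]$, independently.
2. Let $\beta^1$ minimize $C_1(\cdot;\omega)$ over $\Theta$. Let $v$ be the smallest point of $U+\gamma\mathbb Z$ that is at least $\|y^1-X^1\beta^1\|^2/n_0+\gamma$.
3. For $k=1,\dots,B$:
   - if $k\ge2$, let $\beta^k$ minimize $C_k(\cdot;(1-3\gamma)\omega)$ over $\Theta$;
   - replace $(X^k,y^k)$ by the pair $(Z^k,W^k)$ given by (2.1) with $\beta=\beta^k$.
4. If $v>n/m$, output $0$. Otherwise put $t=\min\{v,\ n/m-v\}$ and, with fresh noise $\xi$, output
$$\hat Z=\frac1B\sum_{k=1}^BZ^k+\sqrt{\frac tn}\,W^1+\sqrt{\frac{n/m-v-t}{n}}\ \xi .$$

## 3. Deficiency bounds

We use the following conditions as $n\to\infty$.

(A1) $K\to\infty$, $p/K\to\infty$, $2KL/n\to\alpha\in(0,\infty)$ and $m/n\to\tau\in(0,\infty)$.

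(A2) $\log K=o(\log p)$.

Under (A1), $n^*/n\to e^{-\alpha}$. Define
$$\rho=1+(e^\alpha-1)(2\tau-e^{-\alpha})_+$$
and
$$\Delta(\rho)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,\rho)\big)=2\sup_{z>0}\{\Phi(z)-\Phi(z/\sqrt\rho)\}.$$

### 3.1 Upper bounds

**Theorem 3.1.** *Assume (A1) and $\tau<e^{-\alpha}$. The inputs of Algorithm 1 can be chosen, independently of $\beta^*$, so that the following holds uniformly over $\beta^*\in\Theta$. The law of $\hat Z$ is within total variation distance $o(1)$ of a mixture of laws*
$$\mathcal N\big(\beta^*,(I+gg')/m\big),\qquad\|g\|^2\le\rho-1,\quad\max_j|g_j|\le C/\sqrt K .$$

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the following hold.*

*(i) $\limsup\delta(n,m)\le\Delta(\rho)<1/6$. In particular, $\delta(n,m)\to0$ if $\tau\le e^{-\alpha}/2$.*

*(ii) Uniformly over $\beta^*\in\Theta$ and Borel sets $E\subseteq\mathbb R^p$, with $Z$ as in (1.2),*
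$$P(\hat Z\in E)\le\{\rho(2-\rho)\}^{-1/4}P(Z\in E)^{1/2}+o(1).$$

*(iii) On any prespecified set of $o(K)$ coordinates, the total variation distance between the laws of $\hat Z$ and $Z$ tends to zero, uniformly over $\beta^*\in\Theta$.*

**Remark 3.1.** The set $E$ in (ii) may depend on $\beta^*$. It can be the failure event of any estimator, selection rule or confidence set designed for (1.2).

**Remark 3.2.** For small $\alpha$ we have $n^*\approx n-2K\log(p/K)$. The value $\alpha=1$ is where noiseless $\ell_1$ recovery breaks down [Donoho and Tanner (2009)]. At that point the sample is still worth $n/e$ direct observations.

### 3.2 Lower bounds

**Theorem 3.2.** *Assume (A1).*

*(i) Fix an integer $M$ and numbers $C_0>0$ and $Q_1\in(1,e^\alpha)$. There is a prior on the last $p-M$ coefficients, with $K-M$ of them nonzero, that has the following property. When the first $M$ coefficients equal $\theta$, the marginal law of $(X,y)$ can be generated from one draw of $\mathcal N(\theta,Q_1I_M/n)$, by a Markov kernel that does not depend on $\theta$. The total variation error is $o(1)$, uniformly over $\|\theta\|\le C_0/\sqrt n$.*

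*(ii) If $\tau>e^{-\alpha}$, then $\delta(n,m)\to1$.*

**Theorem 3.3.** *Assume (A1), (A2) and $e^{-\alpha}/2<\tau<e^{-\alpha}$. Then $\delta(n,m)\to\Delta(\rho)>0$.*

**Remark 3.3.** In this range $\rho=e^{-\alpha}+2\tau(e^\alpha-1)$, and the proof identifies both terms. The first is the variance of the error along $\beta^*$ that no use of the data can remove when $\|\beta^*\|$ is known. The second arises because, under the least favorable prior, $\|\beta^*\|$ can be learned only from $\|y\|$.

**Corollary 3.2.** *Assume the conditions on $(n,p,K)$ in (A1). For every $z>0$,*
$$\sup_{\hat\beta_1}\ \inf_{\beta^*\in\Theta}P\big(|\hat\beta_1-\beta_1^*|\le z/\sqrt{n^*}\big)\to2\Phi(z)-1 .$$

Thus the shortest uniformly valid confidence interval of fixed length is longer than the classical one by the factor $(p/K)^{K/n}$.

## 4. Computational complexity

Algorithm 1 solves $B$ problems of the form (2.2) and otherwise uses $O(np)$ operations. Our analysis requires global minimizers, so we claim no polynomial running time. In particular, the known guarantees for SDAR require a small restricted isometry constant and do not supply the sharp bound (2.4).

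Some computational cost is to be expected when $\alpha>1$. A polynomial-time reduction satisfying Corollary 3.1(ii), followed by thresholding, would recover strong sparse signals from fewer than $2K\log(p/K)$ observations. Gamarnik and Zadik (2022) give evidence that recovery at such sample sizes is hard.

## 5. Concluding remarks

The approximation of $\beta+d$ by a sequence-model observation can be made exact even when $\beta^*$ cannot be estimated consistently. With suitable $\ell_0$ pilots, it yields a reduction that attains the limiting deficiency (1.4).

Several cases remain open. Without (A2), we prove only the upper bound in the middle line of (1.4). We do not treat the critical value $\tau=e^{-\alpha}$. Correlated and non-Gaussian designs would need new arguments, since our proofs use the exact conditional law of a standard Gaussian design given the residual.

## 6. Appendix: Proofs

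We use two standard facts. First, if the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[c,C]$, Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(a_1,\Sigma_1),\mathcal N(a_2,\Sigma_2)\big)\le C\big(\|a_1-a_2\|+\|\Sigma_1-\Sigma_2\|_F\big). \tag{6.1}$$
Second, for $q\le n$, the singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Note also that (A1) gives $L\to\infty$ and $n\asymp KL$.

Lemmas 6.1 and 6.2 show that all the pilots in Algorithm 1 are close to one nonrandom vector, which leads to Theorem 3.1. Lemma 6.3 shows that a spread-out signal of energy below $e^\alpha-1$ acts as noise, which leads to Theorem 3.2. Lemmas 6.4 and 6.5 give a posterior central limit theorem that holds simultaneously for all bounded additive statistics. It is the main step toward Theorem 3.3.

**Proof of Lemma 2.1.** Since $r=Xh+\eta\sim\mathcal N(0,QI)$, we can write $X=rh'/Q+\tilde X$. The rows of $\tilde X$ are independent $\mathcal N(0,I-hh'/Q)$ vectors, independent of $r$. Hence $W=\tilde X'w$ has the stated law and is independent of $(r,Z)$.

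The event $\hat v\le v$ has probability tending to one. On this event, given $r$,
$$Z\sim\mathcal N\big(\beta^*+(\hat v/Q-1)h,\ (vI-\hat v\,hh'/Q)/n_0\big).$$
The part of $Z$ orthogonal to $h$ therefore has exactly the required law and is independent of the rest. The component of $\sqrt{n_0}(Z-\beta^*)$ along $h$ is
$$\|h\|\sqrt{n_0}(\hat v/Q-1)+(v-\hat v\|h\|^2/Q)^{1/2}\zeta,$$
where $\zeta$ is standard normal and independent of $r$.

Now $n_0\hat v/Q$ is $\chi^2_{n_0}$, so $\sqrt{n_0}(\hat v/Q-1)$ converges in law to $\mathcal N(0,2)$. The squared coefficient of $\zeta$ is $v-\|h\|^2+o_P(1)$, and $v-\|h\|^2\ge1$. Convolution with a nondegenerate normal law turns weak convergence into convergence in total variation, uniformly over the stated range. The limiting variance is $2\|h\|^2+v-\|h\|^2=v+\|h\|^2$. $\square$

**Lemma 6.1.** *Assume (A1). Let $(X,y)$ consist of $n'$ observations, where $n'=0$ or $cn\le n'\le n$. Let $\bar Z\sim\mathcal N(\beta^*,(I+gg')/m')$ be independent of them, where $0\le m'\le n$, $\|g\|\le1$ and $\mathrm{supp}(g)\subseteq A^*$. Let $(2+c)L\le\lambda\le CL$, and let $\hat\beta$ minimize*
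$$n'\log\|y-X\beta\|^2+m'\|\bar Z-\beta\|^2+\lambda\|\beta\|_0$$
*over $\Theta$, with terms of zero weight omitted. Put*
$$\Psi(\beta)=n'\log(1+\|\beta-\beta^*\|^2)+m'\|\beta-\beta^*\|^2+\lambda\|\beta\|_0 .$$
*Then $\Psi(\hat\beta)\le\min_\Theta\Psi+o(n)$ with probability $1-o(1)$, uniformly in $\beta^*,g,n',m'$ and $\lambda$.*

*Proof.* Write $\zeta=\sqrt{m'}(\bar Z-\beta^*)$. We first bound the number of false variables.

Let $V$ be the span of $\eta$ and the columns indexed by $A^*$. Take $F\subseteq(A^*)^c$ with $f=|F|\le K$, and let $P_F^\perp$ project onto the orthogonal complement of the columns in $F$. For a unit vector $e\in V$ put
$$G_F(e)=-n'\log\|P_F^\perp e\|^2+\|\zeta_F\|^2 .$$
Let $\hat F=\mathrm{supp}(\hat\beta)\setminus A^*$. The residual of $\hat\beta|_{A^*}$ lies in $V$. Comparing the criterion at $\hat\beta$ and at $\hat\beta|_{A^*}$ therefore gives
$$\lambda|\hat F|\le\sup_eG_{\hat F}(e). \tag{6.2}$$

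Condition on $V$ and fix $e$ and $F$. Then $\|P_F^\perp e\|^2$ is $\mathrm{Beta}((n'-f)/2,f/2)$, and $\|\zeta_F\|^2$ is an independent $\chi^2_f$ variable. For $0<x<a$, the moment of order $-x$ of $\mathrm{Beta}(a,b)$ is at most $\{a/(a-x)\}^{\lceil b\rceil}$. Fix $\theta<1$ with $2/\theta<2+c$. Since $K=o(n)$, we obtain
$$Ee^{\theta G_F(e)/2}\le C^K .$$

There are at most $e^{fL+K}$ sets of size $f$. The unit sphere of $V$ has a $(1/L)$-net with at most $(3L)^{K+1}$ points. By a union bound, with probability $1-o(1)$,
$$G_F(e)\le(2/\theta)|F|L+CK\log L \tag{6.3}$$
for all $F$ and all $e$ in the net.

The right side of (6.3) is $O(n)$. If $n'>0$, it follows that $\|P_F^\perp e\|$ is bounded below on the net. Moving $e$ by $1/L$ thus changes $G_F(e)$ by $O(n/L)=O(K)$, and (6.3) extends to the whole sphere. By (6.2),
$$|\hat F|\le CK\log L/L .$$

There are at most $e^{CK\log L}$ sets $T=A^*\cup F$ with $F$ this small. Put $\epsilon_n=C(\log L/L)^{1/2}$. With probability $1-o(1)$, for all these sets, the singular values of $[\eta,X_T]$ lie in $\sqrt{n'}(1\pm\epsilon_n)$ and $\|\zeta_T\|\le\epsilon_n\sqrt n$.

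On this event, subtract the constant $n'\log n'+\|\zeta\|^2$ from the criterion. For every $\beta$ supported on such a $T$, the result differs from $\Psi(\beta)$ by at most $C\epsilon_n(n+\Psi(\beta))$. Apply this bound to $\hat\beta$ and to a minimizer of $\Psi$. The latter is supported on $A^*$, and $\min\Psi\le\lambda K=O(n)$. The claim follows. $\square$

**Lemma 6.2.** *Let $\mathcal M(\omega,\epsilon)=\{\beta\in\Theta:\psi_\omega(\beta)\le\min_\Theta\psi_\omega+\epsilon\}$. For fixed $0<\omega_1<\omega_2$ and all $\epsilon\in(0,1)$,*
$$\int_{\omega_1}^{\omega_2}\mathrm{diam}\,\mathcal M(\omega,\epsilon)\,d\omega\le C\epsilon^{1/4},$$
*where $C$ depends only on $\omega_1$ and $\omega_2$.*

*Proof.* The function $G(\omega)=\min_\Theta\psi_\omega$, defined as an infimum for all real $\omega$, is concave, nondecreasing and 1-Lipschitz. Put $x=\sqrt\epsilon$. For $\beta\in\mathcal M(\omega,2\epsilon)$,
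$$G(\omega\pm x)\le G(\omega)+2\epsilon\pm x\|\beta\|_0/K .$$
So $\|\beta\|_0/K$ lies in an interval of length
$$w(\omega)=\{2G(\omega)-G(\omega+x)-G(\omega-x)+4\epsilon\}/x .$$
The integral of the second difference telescopes, which gives $\int_{\omega_1}^{\omega_2}w\le C\sqrt\epsilon$.

On $\mathcal M(\omega,2\epsilon)$, the logarithm in (2.3) is at most $\omega+2$ and varies by at most $2\epsilon+\omega w$. Hence $\|\beta-\beta^*\|^2$ varies there by at most $w_1=C(\epsilon+w)$.

Take $\beta,\tilde\beta\in\mathcal M(\omega,\epsilon)$, and let $A,\tilde A$ be the intersections of their supports with $A^*$. We have
$$\|\beta-\beta^*\|^2=\|\beta-\beta^*|_A\|^2+\|\beta^*|_A-\beta^*\|^2 .$$
Thus $\beta^*|_A\in\mathcal M(\omega,\epsilon)$ and $\|\beta-\beta^*|_A\|^2\le w_1$. The same holds for $\tilde\beta$ and $\tilde A$.

By concavity of the logarithm,
$$\psi_\omega(\beta^*|_{A\cup\tilde A})+\psi_\omega(\beta^*|_{A\cap\tilde A})\le\psi_\omega(\beta^*|_A)+\psi_\omega(\beta^*|_{\tilde A}).$$
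Both vectors on the left therefore lie in $\mathcal M(\omega,2\epsilon)$. Their squared distances to $\beta^*$ differ by exactly $\|\beta^*|_A-\beta^*|_{\tilde A}\|^2$, so this quantity is at most $w_1$. Hence $\|\beta-\tilde\beta\|\le3\sqrt{w_1}$. Integrating and applying the Cauchy–Schwarz inequality proves the lemma. $\square$

**Proof of Theorem 3.1.** Fix $\alpha<\omega_1<\omega_2<\log(1/\tau)$, and fix $B$ with $(1-1/B)\omega_1>\alpha$. Take $\gamma$ small enough that
$$(1-3\gamma)(1-1/B)\omega_1>\alpha,\qquad e^{\omega_2}+2\gamma<1/\tau .$$
Then every penalty used in Algorithm 1 meets the condition of Lemma 6.1. All estimates below are uniform in $\beta^*$.

*Step 1: the noise level.* Lemmas 6.1 and 6.2 give $\|\beta^1-\beta^\circ\|\to0$ in probability, where the probability includes $\omega$. Block 1 is independent of $\beta^1$, so $\|y^1-X^1\beta^1\|^2/n_0-Q^\circ\to0$ in probability.

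Let $v^\circ$ be the smallest point of $U+\gamma\mathbb Z$ that is at least $Q^\circ+\gamma$. A uniformly shifted grid separates two points at distance $x$ with probability at most $x/\gamma$. Hence $P(v\ne v^\circ)\to0$.

We may therefore analyze the algorithm with $v=v^\circ$. Given $(\omega,U)$, this number is nonrandom and lies in $[Q^\circ+\gamma,Q^\circ+2\gamma]$. By (2.4), it is less than $n/m$ for large $n$.

*Step 2: the pilots.* Condition on $(\omega,U)$. Let $\mathbb P_k$ be the law under which the $B$ blocks are independent, the first $k$ have law $\mathcal G_{v,h^\circ}$, and the others are regression samples. Thus $\mathbb P_0$ is the law of the data. The minimizer $\beta^\circ$ has the form $\beta^*|_A$, so $h^\circ$ is supported on $A^*$.

For $k\ge2$, apply Lemma 6.1 under $\mathbb P_{k-1}$, with $n'=(B-k)n_0$, $m'=(k-1)n_0/v$ and $g=h^\circ/\sqrt v$. Put
$$\theta=\frac{k-1}{B-1},\qquad x=\log\frac{1+\|\beta^k-\beta^*\|^2}{Q^\circ}\ge-\omega,\qquad D=\psi_\omega(\beta^k)-\psi_\omega(\beta^\circ)\ge0 .$$
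With probability $1-o(1)$,
$$
\begin{aligned}
o(1)\ \ge\ \frac{\Psi(\beta^k)-\Psi(\beta^\circ)}{n-n_0}
&=(1-\theta)x+\theta\frac{Q^\circ}{v}(e^x-1)+(1-3\gamma)(D-x)\\
&\ge\Big\{3\gamma-\theta\Big(1-\frac{Q^\circ}{v}\Big)\Big\}x+(1-3\gamma)D .
\end{aligned}
$$
The factor in braces lies in $[\gamma,3\gamma]$. Since $D\ge0$, we get $x\le o(1)$. Since $x\ge-\omega$, we get $D\le C\gamma$. Therefore
$$1+\|\beta^k-\beta^*\|^2\le v-\gamma/2,\qquad\|\beta^k-\beta^\circ\|\le\mathrm{diam}\,\mathcal M(\omega,C\gamma). \tag{6.4}$$
By Lemma 6.1 and Step 1, (6.4) also holds for $k=1$ with probability $1-o(1)$, after averaging over $\omega$.

*Step 3: substitution.* Under $\mathbb P_{k-1}$, the pilot $\beta^k$ is a function of the other blocks, which are independent of block $k$. Condition on those blocks and apply Lemma 2.1, (6.4) and (6.1). The $k$th substitution then maps $\mathbb P_{k-1}$ to a law whose distance from $\mathbb P_k$, averaged over $(\omega,U)$, is at most
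$$C\,E\,\mathrm{diam}\,\mathcal M(\omega,C\gamma)+o(1)\le C\gamma^{1/4}+o(1).$$
Markov kernels do not increase total variation. So the final collection of blocks is within $CB\gamma^{1/4}+o(1)$ of $\mathbb P_B$ on average.

*Step 4: the output.* Under $\mathbb P_B$, the vector $\hat Z$ is normal with mean $\beta^*$ and covariance $(I+\kappa h^\circ h^{\circ\prime})/m$, where
$$\kappa=\frac mn\Big(1-\frac t{Q^\circ}\Big)=(2\tau-1/Q^\circ)_++O(\gamma)+o(1).$$
Put $g=(2\tau-1/Q^\circ)_+^{1/2}h^\circ$. By (2.4),
$$\|g\|^2\le(e^{\omega_2}-1)(2\tau-e^{-\omega_2})_+ .$$
Adding one index to the support of $\beta^\circ$ cannot lower $\psi_\omega$. This gives $(h_j^\circ)^2\le\omega Q^\circ/K$, and hence $\max_j|g_j|\le C/\sqrt K$.

By (6.1), shrinking $g$ so that $\|g\|^2\le\rho-1$ costs $O(\omega_2-\alpha)$ in total variation. The total limiting error can thus be made arbitrarily small, by first taking $\omega_2$ close to $\alpha$ and then taking $\gamma$ small. A diagonal choice of the inputs finishes the proof. $\square$

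**Proof of Corollary 3.1.** Each component of the mixture differs from (1.2) in one direction only. There the variance ratio is $\rho'=1+\|g\|^2\le\rho<2$.

Part (i) follows because $\Delta$ is increasing and $\Delta(2)\approx0.1661<1/6$. For (ii), the second moment of the likelihood ratio of a component is $\{\rho'(2-\rho')\}^{-1/2}$, and the Cauchy–Schwarz inequality applies. Part (iii) follows from $\|g|_A\|^2\le C|A|/K$. $\square$

The next lemma is a version of the "nothing" phenomenon of Reeves, Xu and Zadik (2019) for unequal magnitudes and all $K=o(p)$. Its proof uses a fractional moment argument from channel resolvability; see Hayashi (2011).

**Lemma 6.3.** *Assume (A1) and fix $\alpha'<\alpha$. Let $k\le K$, $|b_l|\le\bar b$ and $Q=1+\sum_{l\le k}b_l^2>1$. Suppose that*
$$K\bar b^2\,\frac{\log Q}{Q-1}\le\alpha'. \tag{6.5}$$
*Draw $J_1,\dots,J_k$ without replacement from a set of at least $p/2$ indices, and let $y=\sum_lb_lX_{J_l}+\eta$. For $A\subseteq\{1,\dots,k\}$ put*
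$$x_A=\sum_{l\in A}b_l^2,\qquad\ell_A=\phi_{Q-x_A}\Big(y-\sum_{l\in A}b_lX_{J_l}\Big)\Big/\phi_Q(y).$$
*There are $t,c_0,c>0$, depending only on $\alpha$ and $\alpha'$, such that the following hold for large $n$.*

*(i) $E\ell_A^t\le e^{t(1-2c_0)L|A|}$.*

*(ii) The Kullback–Leibler divergence of the law of $(X,y)$ from the law under which $y\sim\mathcal N(0,QI)$ is independent of $X$ is at most $Ke^{-cL}$.*

*Proof.* Each row contributes to $\ell_A$ a factor $(1-x_A/Q)^{-1/2}\exp\{(\xi_1^2-\xi_2^2)/2\}$. Here $\xi_1$ and $\xi_2$ are standard normal with squared correlation $1-x_A/Q$. This quadratic form has eigenvalues $\pm(x_A/Q)^{1/2}$. For $0<t<1$ it follows that
$$E\ell_A^t=(1-x_A/Q)^{-nt/2}(1-t^2x_A/Q)^{-n/2}\le(1-x_A/Q)^{-n(t+t^2)/2}.$$
By convexity and (6.5),
$$-\log(1-x_A/Q)\le x_A\frac{\log Q}{Q-1}\le\frac{\alpha'|A|}{K}.$$
Since $n/(2K)\sim L/\alpha$, part (i) holds as soon as $(1+t)\alpha'/\alpha<1-2c_0$.

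For (ii), generate the indices in two stages. First draw $k$ disjoint groups of size $g=\lfloor p/(2K)\rfloor$, and then draw $J_l$ uniformly from group $l$. By convexity of the divergence, we may fix the groups.

The likelihood ratio $\Lambda$ is then the average of $\ell_{\{1,\dots,k\}}$ over all candidate tuples $J'$. Condition on $y$, the true tuple $J$ and its columns. A candidate that agrees with $J$ exactly on $A$ contributes a term with conditional mean $\ell_A$. Such candidates form a fraction at most $g^{-|A|}$ of the total. By Jensen's inequality and subadditivity of $x\mapsto x^t$,
$$E\log\Lambda\le E\log\sum_Ag^{-|A|}\ell_A\le\frac1t\log\sum_Ag^{-t|A|}E\ell_A^t\le\frac Kt\log(1+e^{-tc_0L}).\qquad\square$$

**Proof of Theorem 3.2.** (i) Place $K-M$ equal coefficients of total energy $Q-1$ at random among the last $p-M$ positions. Split the design as $X=[X^{(1)},X^{(2)}]$, where $X^{(1)}$ has $M$ columns. Then $y=X^{(1)}\theta+V$, where $V$ is independent of $X^{(1)}$.

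Let $p_t$ be the conditional density, given $X^{(2)}$, of $V$ plus independent $\mathcal N(0,tI)$ noise. Put $D_t(Q)=E\,\mathrm{KL}(p_t\,\|\,\phi_{Q+t})$. By data processing, $D_t(Q)$ is nonincreasing in $t$. By rescaling,
$$D_t(Q)=D_0\big(1+(Q-1)/(1+t)\big).$$

Fix $Q_2\in(Q_1,e^\alpha)$ and put $t_n=C_0^2/n$. Lemma 6.3 gives $D_0(Q_2)=o(n)$. Starting from $Q_2$, the map $Q\mapsto1+(Q-1)/(1+t_n)$ needs at least $cn$ iterations to leave $[Q_1,Q_2]$. The decrements of $D_0$ along this orbit sum to $o(n)$. We can therefore choose $Q=Q_n\in[Q_1,Q_2]$ such that
$$D_0(Q)-D_{t_n}(Q)\to0. \tag{6.6}$$
This choice defines the prior.

Let $t=\|\theta\|^2\le t_n$. Relative to the law of $X$ and Lebesgue measure, the data have density $p_0(y-X^{(1)}\theta)$. Compare this with the probability density
$$p_t(y)\,\phi_Q(y-X^{(1)}\theta)/\phi_{Q+t}(y). \tag{6.7}$$
The divergence of the first density from the second equals $D_0(Q)-D_t(Q)$, which tends to zero by (6.6).

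Under (6.7), the law of $(X^{(2)},y)$ is within $Ct\sqrt n=o(1)$ of its law at $\theta=0$. Given $(X^{(2)},y)$, the rows of $X^{(1)}$ are independent with laws
$$\mathcal N\big(y_i\theta/(Q+t),\ I-\theta\theta'/(Q+t)\big).$$
We have $\|y\|=\sqrt{nQ}+O_P(1)$. So by (6.1), at a cost of $o(1)$, we may replace $X^{(1)}$ by $\sqrt{n/Q}\,y\theta'/\|y\|$ plus a standard Gaussian matrix.

In the resulting experiment, the statistic
$$\sqrt{Q/n}\,X^{(1)\prime}y/\|y\|\sim\mathcal N(\theta,QI/n)$$
is sufficient. Since $Q\ge Q_1$, it can be generated from $\mathcal N(\theta,Q_1I/n)$ by adding noise.

(ii) Choose $Q_1\in(1,e^\alpha)$ with $\tau Q_1>1$, and choose $a$ with $1/\tau<a<Q_1$. Let $\theta$ equal $(2a\log M/n)^{1/2}$ times a uniformly chosen basis vector of $\mathbb R^M$. Consider the problem of identifying this basis vector.

In a Gaussian shift experiment, the Bayes rule picks the largest coordinate. In (1.2), the squared standardized signal tends to $2a\tau\log M$, and $a\tau>1$. So the limiting probability of success tends to one as $M\to\infty$.

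By (i), no rule based on $(X,y)$ does asymptotically better than the Bayes rule with squared signal $2(a/Q_1)\log M$. Since $a/Q_1<1$, its probability of success tends to zero as $M\to\infty$. The difference between the two probabilities is a lower bound for $\liminf\delta(n,m)$. $\square$

**Proof of Corollary 3.2.** For attainability, take $\hat\beta_1=\hat Z_1$, apply Corollary 3.1(iii), and let $\tau\uparrow e^{-\alpha}$.

For the converse, apply Theorem 3.2(i) with $M=1$. The problem reduces to covering $\vartheta$ from one observation $Y\sim\mathcal N(\vartheta,1)$, where $|\vartheta|\le C_1=C_0/\sqrt{Q_1}$. The half-length of the interval tends to $z'=z(e^\alpha/Q_1)^{1/2}$.

Let $\vartheta$ be uniform on $[-C_1,C_1]$. Observations with $|Y|\le C_1$ contribute at most $2\Phi(z')-1$ to the average coverage. The other observations have probability $O(1/C_1)$. Let $C_0\to\infty$ and $Q_1\uparrow e^\alpha$. $\square$

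**The prior for Theorem 3.3.** From now on assume (A1) and (A2). Fix $\epsilon\in(0,1/4)$ and put
$$S=e^{(1-2\epsilon)\alpha}-1,\qquad\bar b^2=S/K,\qquad K_1=\lfloor(1-\epsilon)K\rfloor .$$
Draw the following independently:

- $Q$, uniformly from $[1+(1-\epsilon)S,\ 1+(1-\epsilon/2)S]$;
- $b_1,\dots,b_{K_1}$, from the density $\pi(b)=\pi_0(b/\bar b)/\bar b$, where $\pi_0$ is a fixed continuously differentiable density on $\mathbb R$ supported in $[1-\epsilon^2,1]$;
- $J_1,\dots,J_K$, without replacement from $\{1,\dots,p\}$.

Choose $b_{K_1+1}=\dots=b_K\ge0$ so that $1+\sum_lb_l^2=Q$. Let $\beta^*$ have the entry $b_l$ at position $J_l$ and zeros elsewhere.

The last $K-K_1$ coefficients have total energy at most $(\epsilon/2+2\epsilon^2)S+o(1)<\epsilon S$. Hence all $b_l$ are at most $\bar b$. The left side of (6.5) is at most $(1-2\epsilon)\alpha/(1-\epsilon)<\alpha$. So Lemma 6.3 applies given the magnitudes, and it still applies after a fixed number of coefficients is removed.

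Let $P_0$ be the law under which $Q$ has its prior, $y\sim\mathcal N(0,QI)$ given $Q$, and $X$ is independent of $(y,Q)$. Orders in probability refer to $P_0$. We call a quantity *negligible* if it is $o_P(K^{-C})$ for every $C$. By (A2), $e^{-cL}$ is negligible.

A *site* is a pair $s=(j,b)$, and we write $s_l=(J_l,b_l)$. Let $\Pi$ be the posterior law of $s_1,\dots,s_{K_1}$ given $(X,y,Q)$. It is exchangeable, and $\Pi_q$ denotes its marginal on $q$ sites. Define
$$\ell_Q(s)=\frac{\phi_{Q-b^2}(y-bX_j)}{\phi_Q(y)},\qquad x(s)=\frac{X_j-by/Q}{\sqrt{1-b^2/Q}},\qquad a(s)=\frac b{\sqrt{Q-b^2}} .$$
Put $\bar a=\bar b/\sqrt{Q-\bar b^2}$, so that $a(s)\le\bar a=O(K^{-1/2})$. As a function of $X_j$, $\ell_Q(s)$ is the density of $\mathcal N(by/Q,(1-b^2/Q)I)$ relative to $\mathcal N(0,I)$.

Let $N=\lceil L/\sqrt K+\sqrt{L/\log K}\rceil$. Then $N\to\infty$ and $K^N=e^{o(L)}$. Let $\mathcal H(x)$ be the vector of all orthonormal Hermite polynomials on $\mathbb R^n$ of degree at most $N$. Its dimension is
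$$\binom{n+N}{N}\le(CK^{3/2})^N\le K^{2N}.$$

Let $\nu_Q$ be the measure $p^{-1}\ell_Q(j,b)\pi(b)\,db$ on sites. Let $\hat\nu_Q$ be its restriction to the *good* sites, namely those with
$$\ell_Q(s)\le e^{(1-c_0)L}\qquad\text{and}\qquad\|\mathcal H(x(s))\|^2\le K^{3N}.$$

Finally, consider $q$ jointly normal standard vectors in $\mathbb R^n$ with cross-covariances $-a_ia_jI$, where $a_i=a(s_i)$. Let $R$ be their density relative to that of independent standard vectors. Expanding the characteristic function gives the multivariate Mehler formula [Kibble (1945)]:
$$R=\sum_{e\ge0}R_e,\qquad R_e=\frac{(-1)^e}{e!}\,\frac{\big(\sum_{i<j}a_ia_j\nabla_i\cdot\nabla_j\big)^e\prod_i\phi_1(x_i)}{\prod_i\phi_1(x_i)} . \tag{6.8}$$
Write $R^{N}=\sum_{e\le N}R_e$, evaluated at $x_i=x(s_i)$.

**Lemma 6.4.** *(i) The quantities $\|\nu_Q-\hat\nu_Q\|_1$ and $\|\hat\nu_Q\|_1-1$ are negligible. Moreover,*
$$\Big\|\int\mathcal H\mathcal H'\,d\hat\nu_Q\Big\|\le1+o_P(1).$$

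*(ii) For each fixed $q$, the quantity $\|\Pi_q-R^N\hat\nu_Q^{\otimes q}\|_1$ is negligible.*

*Proof.* (i) Under the tilted law $\ell_Q(s)\,dP_0$, the vector $x(s)$ is standard normal. Also, $(y,X_j)$ then has the same law as the response and a true column. By Lemma 6.3(i) and Markov's inequality, the site is bad with probability at most $e^{-tc_0L}+K^{-N}$. This bounds $E_0\|\nu_Q-\hat\nu_Q\|_1$.

Given $(y,Q)$, the matrix $\int\mathcal H\mathcal H'\,d\hat\nu_Q$ is an average of $p$ independent matrices. Its conditional mean is at most $I$ in the semidefinite order. Its expected squared Frobenius distance from that mean is at most
$$p^{-1}e^{(1-c_0)L}K^{6N}\le e^{-cL}.$$
This proves the operator bound. The entry for the constant polynomial gives the claim about the total mass.

(ii) Apply Lemma 6.3(ii) and Pinsker's inequality to all coefficients except the first $q$. The joint law of $(X,y,Q,s_1,\dots,s_q)$ is then within $e^{-cL}$ of the law with density
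$$\ell^{(q)}=\phi_{Q-\sum_{i\le q}b_i^2}\Big(y-\sum_{i\le q}b_iX_{J_i}\Big)\Big/\phi_Q(y)$$
relative to the product of $P_0$ and the prior of the sites. The case $q=0$ says that the law of $(X,y,Q)$ is within $e^{-cL}$ of $P_0$. Together, these show that $\Pi_q$ differs negligibly from $\ell^{(q)}$ times the prior. By Gaussian conditioning on $y$,
$$\ell^{(q)}=R\prod_i\ell_Q(s_i).$$

The terms $R_e$ are orthogonal in Gaussian $L^2$, because $R_e$ has Hermite degree $2e$. Let $\mathsf A$ be the $q\times q$ matrix with off-diagonal entries $-a_ia_j$ and zero diagonal. Apply the formula for the second moment of a Gaussian likelihood ratio to the covariance $I+K^{1/4}\mathsf A$. This gives
$$\sum_eK^{e/2}\|R_e\|_{L^2}^2=\det(I-\sqrt K\,\mathsf A^2)^{-n/2}\le e^{CL/\sqrt K}\le e^{CN}.$$
Thus $\|R-R^N\|_{L^2}^2\le K^{-N/2}e^{CN}$ is negligible. Taking expectations under $P_0$, we may discard the bad sites and then replace $R$ by $R^N$, with negligible error.

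It remains to pass from tuples of distinct indices to all tuples. The normalizing constants differ by a factor $1+O(1/p)$. On good sites, the Cauchy–Schwarz inequality gives
$$|R^N|\le\|R\|_{L^2}\prod_i\|\mathcal H(x_i)\|=e^{o(L)}.$$
Each index has $\hat\nu_Q$-mass at most $e^{-c_0L}$. So tuples with a repeated index contribute $O_P(e^{-c_0L+o(L)})$, which is negligible. $\square$

**Lemma 6.5.** *For a function $f$ of a site, put $M_Q=\int f\,d\hat\nu_Q$, $\bar f=f-M_Q$ and*
$$V_Q=\int\bar f^2\,d\hat\nu_Q-K_1\Big\|\int\bar f\,a\,x\,d\hat\nu_Q\Big\|^2 .$$
*The following statements hold uniformly over all $f$ with $|f|\le C$, so $f$ may depend on the data.*

*(i) $V_Q\ge(1/Q-o_P(1))\int\bar f^2\,d\hat\nu_Q$.*

*(ii) Each fixed moment of $K_1^{-1/2}\sum_{l\le K_1}\bar f(s_l)$ under $\Pi$ differs by $o_P(1)$ from the same moment of $\mathcal N(0,V_Q)$.*

*Proof.* Let $H_j=(-\nabla)^{\otimes j}\phi_1/\phi_1$ be the Hermite tensor of order $j$. For a bounded function $u$ of a site, put $F_j(u)=\int u\,a^jH_j(x)\,d\hat\nu_Q$. Its squared Frobenius norm is $j!$ times the squared norm of the degree $j$ part of $\int u\,a^j\mathcal H\,d\hat\nu_Q$. So Lemma 6.4(i) gives, simultaneously for all $u$ and all $j\le N$,
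$$\|F_j(u)\|_F^2\le(1+o_P(1))\,j!\,\bar a^{2j}\int u^2\,d\hat\nu_Q. \tag{6.9}$$
Since $K_1\bar b^2\le Q-1$, we have $K_1\bar a^2\le1-1/Q+o(1)$. The case $j=1$ of (6.9) now proves (i).

For (ii), integrate (6.8) against $\prod_{i\le q}u_i(s_i)\,d\hat\nu_Q^{\otimes q}$, where the $u_i$ are bounded. The term of order $e$ equals $(-1)^e/e!$ times a sum over sequences of $e$ edges on $q$ vertices, with no loops. A sequence with degrees $d_1,\dots,d_q$ contributes the contraction of the tensors $F_{d_i}(u_i)$ along its edges.

By repeated use of the Cauchy–Schwarz inequality, such a contraction is bounded by the product of the Frobenius norms. There are $\binom q2^e$ sequences, and $\prod_id_i!\le(2e)!\le4^e(e!)^2$. By (6.9), with probability $1-o(1)$ the term of order $e$ is therefore at most
$$C(q^2\bar a^2)^e\le C(C/K)^e \tag{6.10}$$
in absolute value, for all $e\le N$.

Now expand the $r$th moment in (ii) over partitions of $\{1,\dots,r\}$. A partition with block sizes $r_1,\dots,r_q$ contributes
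$$K_1^{-r/2}\,K_1(K_1-1)\cdots(K_1-q+1)\int\prod_{i\le q}\bar f(s_i)^{r_i}\,d\Pi_q .$$
By Lemma 6.4(ii), we may replace $\Pi_q$ by $R^N\hat\nu_Q^{\otimes q}$.

Suppose the partition has $q_1$ singletons and $q_2$ larger blocks. By Lemma 6.4(i), $F_0(\bar f)$ is negligible. So only sequences of edges that touch every singleton matter, and these have $e\ge q_1/2$. By (6.10), the partition contributes $O(K^{q_1/2+q_2-r/2})$.

Since $r\ge q_1+2q_2$, a term survives only if all the larger blocks are pairs and the edges form a perfect matching of the singletons. Each matching arises from $e!$ sequences. The surviving terms thus correspond to pairings of $\{1,\dots,r\}$ in which each pair carries one of two weights:
$$\int\bar f^2\,d\hat\nu_Q\qquad\text{or}\qquad-K_1\|F_1(\bar f)\|^2 .$$
Their sum is $(r-1)!!\,V_Q^{r/2}$ for even $r$ and zero for odd $r$. $\square$

**Proof of Theorem 3.3.** Corollary 3.1 gives the upper bound. For the lower bound, let $\hat Z$ be any randomized function of $(X,y)$, and use the prior above.

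*Step 1: a test.* Let $\chi$ clip its argument to $[-C_1,C_1]$. Choose $C_1$ so that $E\chi(\zeta)^2>1-\epsilon$ and $E\chi'(\zeta)>1-\epsilon$ for a standard normal $\zeta$. Put
$$f(j,b)=\chi\big(\sqrt m(\hat Z_j-b)\big),\qquad f_1(j,b)=\chi'\big(\sqrt m(\hat Z_j-b)\big).$$
For fixed $z>0$, let $E$ be the event that
$$\Big|K_1^{-1/2}\sum_lf(s_l)\Big|\le z,\qquad K_1^{-1}\sum_lf(s_l)^2\ge1-\epsilon,\qquad K_1^{-1}\sum_lf_1(s_l)\ge1-\epsilon,$$
where the sums run over $l\le K_1$.

If $\hat Z$ were drawn from (1.2), the variables $\sqrt m(\hat Z_{J_l}-b_l)$ would be independent and standard normal. The limiting probability of $E$ would then be at least $2\Phi(z)-1$.

In the regression model, $\hat Z$ is independent of the sites given $(X,y,Q)$. Hence $P(E)=E_0\Pi(E)+o(1)$, where under $P_0$ we generate $\hat Z$ from $(X,y)$ by the same rule. We now bound $E_0\Pi(E)$.

*Step 2: dependence on $Q$.* Under $P_0$, draw $\tilde Q$ from the conditional law of $Q$ given $y$, independently of everything else given $y$. Lemmas 6.4 and 6.5 hold at $\tilde Q$ as well.

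Put $\hat Q=\|y\|^2/n$. Given $(X,y,\hat Z,\tilde Q)$, the density of $Q$ is proportional to $Q^{-n/2}e^{-n\hat Q/(2Q)}$ on the prior interval. By the Bernstein–von Mises theorem, the conditional law of $\sqrt n(Q-\hat Q)/\hat Q$ approaches $\mathcal N(0,2)$ in total variation, in probability. In particular, $|Q-\tilde Q|=O_P(n^{-1/2})$.

Condition on $(y,Q,\tilde Q)$ with $\hat Q\le C$, and let $u$ lie between $Q$ and $\tilde Q$. With $x=x(s)$ computed at $u$, put
$$T_1=\frac{x'y}{\sqrt{1-b^2/u}},\qquad T_2=\frac{\|x\|^2-n}{2(1-b^2/u)}.$$
Under the law tilted by $\ell_u$, both have second moments $O(n)$. Differentiating the normal density gives
$$\partial_b\log\ell_u=\frac{T_1-2bT_2}{u},\qquad\partial_u\log\ell_u=\frac{-bT_1+b^2T_2}{u^2}.$$
Taking expectations over $X$, we obtain
$$E_0|\partial_u\ell_u|\le C\sqrt{n/K},\qquad E_0\Big|\partial_u\ell_u+\frac bu\,\partial_b\ell_u\Big|\le C\sqrt n/K. \tag{6.11}$$
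The first bound gives
$$\sup_u\|\nu_u-\nu_{\tilde Q}\|_1=O_P(K^{-1/2}). \tag{6.12}$$

Next use the second bound in (6.11) and integrate by parts in $b$. Since $\partial_bf=-\sqrt m f_1$ and $\int|(b\pi)'|\,db\le C$,
$$\frac{d}{du}\int f\,d\nu_u=-\frac{\sqrt m}{u}\int bf_1\,d\nu_u+\mathcal E_u,\qquad E_0|\mathcal E_u|\le C(1+\sqrt n/K).$$
The bound on $\mathcal E_u$ uses only $|f|\le C_1$, so the dependence of $\hat Z$ on $X$ is harmless.

Integrate from $\tilde Q$ to $Q$ and multiply by $\sqrt{K_1}$. The remainder becomes $O_P(\sqrt{K/n}+K^{-1/2})=o_P(1)$. By (6.12) and Lemma 6.4(i),
$$\sqrt{K_1}\,(M_Q-M_{\tilde Q})=-\Gamma\,\frac{\sqrt n(Q-\tilde Q)}{\hat Q}+o_P(1),\qquad\Gamma=\sqrt{\frac{K_1m}{n}}\int bf_1\,d\hat\nu_{\tilde Q}. \tag{6.13}$$

We also claim that
$$V_Q-V_{\tilde Q}=o_P(1). \tag{6.14}$$
For the first term of $V_Q$, this follows from (6.12). For the second term, note that
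$$\sqrt{K_1}\,a\,x=\frac{\sqrt{K_1Q}\;b}{Q-b^2}\,(X_j-by/Q).$$
Replacing $Q$ by $\tilde Q$ multiplies this vector by $1+o_P(1)$ and adds a vector of norm $O_P(K^{-1/2})$, uniformly over sites. By Lemma 6.4(i), its inner product with any unit vector therefore has bounded second moment under both $\hat\nu_Q$ and $\hat\nu_{\tilde Q}$.

By the Cauchy–Schwarz inequality, the vectors $\sqrt{K_1}\int\bar f\,a\,x\,d\hat\nu$ at $Q$ and at $\tilde Q$ differ in norm by at most
$$C\|\hat\nu_Q-\hat\nu_{\tilde Q}\|_1^{1/2}+o_P(1)=o_P(1).$$
Both vectors are bounded by (6.9), so (6.14) follows.

*Step 3: anticoncentration.* Let $\mathcal A$ be the event that
$$\int(f-M_{\tilde Q})^2\,d\hat\nu_{\tilde Q}\ge1-2\epsilon\qquad\text{and}\qquad\int f_1\,d\hat\nu_{\tilde Q}\ge1-2\epsilon .$$
This event, like $\Gamma$, $M_{\tilde Q}$ and $V_{\tilde Q}$, is determined by $(X,y,\hat Z,\tilde Q)$.

Apply Lemma 6.5(ii) to $f$, $f^2$ and $f_1$, and use (6.12). Under $\Pi$, the averages of these functions over the sites are close to their integrals under $\hat\nu_{\tilde Q}$. On $E$, the average of $f$ is at most $z/\sqrt{K_1}$ in absolute value. Hence $\Pi(E)=o_P(1)$ outside $\mathcal A$.

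On $\mathcal A$, Lemma 6.5(i) gives $V_{\tilde Q}\ge(1-2\epsilon)e^{-\alpha}-o_P(1)$. The method of moments and (6.14) then yield
$$\Pi(E)\le1_{\mathcal A}\cdot\mathcal N\big(\sqrt{K_1}M_Q,\ V_{\tilde Q}\big)([-z,z])+o_P(1).$$

Substitute (6.13) and integrate over $Q$ given $(X,y,\hat Z,\tilde Q)$. Up to $o_P(1)$, the normal law becomes one with variance $V_{\tilde Q}+2\Gamma^2$. On $\mathcal A$, this variance is at least $\rho_\epsilon-o_P(1)$, where
$$\rho_\epsilon=(1-2\epsilon)e^{-\alpha}+2\tau(1-\epsilon)(1-\epsilon^2)^2(1-2\epsilon)^2S .$$
A normal law with variance at least $\rho_\epsilon$ gives $[-z,z]$ probability at most $2\Phi(z/\sqrt{\rho_\epsilon})-1$, whatever its mean. Hence
$$\limsup P(E)\le2\Phi(z/\sqrt{\rho_\epsilon})-1 .$$

The probabilities of $E$ in the two models differ by at most the worst-case total variation error of $\hat Z$. Since $\hat Z$ was arbitrary,
$$\liminf\delta(n,m)\ge2\{\Phi(z)-\Phi(z/\sqrt{\rho_\epsilon})\}.$$
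As $\epsilon\downarrow0$, we have $\rho_\epsilon\to e^{-\alpha}+2\tau(e^\alpha-1)=\rho$. Taking the supremum over $z$ gives $\liminf\delta(n,m)\ge\Delta(\rho)$. $\square$
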